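# CALMNESS AND ABSOLUTE CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of minimizing $f(x)$ subject to $g(x)\in C+u$ is considered, where $f$ has compact sublevel sets, $g$ is continuous, and $C\subset\mathbb R^m$, $m\ge2$, is closed and convex with nonempty interior. It is asked for which distributions of $u$ every such problem is calm at almost every feasible $u$. These are shown to be exactly the absolutely continuous distributions if and only if every linear functional attains its maximum or its minimum over $C$ at a vertex. Thus Lebesgue measure cannot be replaced by a singular measure when $C$ is a polytope, but it can when $C$ is a Euclidean ball.

**Key words.** calmness, exact penalization, optimal value function, singular measure

**AMS subject classifications.** 90C31, 49J52, 28A75, 52A20

## 1. Introduction

Calmness, a notion due to Clarke and Rockafellar, is precisely the condition under which a constraint can be replaced by an exact penalty (Burke [3, Thm. 1.1]). It is hard to verify for a given problem, so it is useful to know that it holds for most right-hand sides. Consider the problems

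$$(\mathcal P_u)\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\in C+u .$$

For inequality constraints, Clarke [5, §6.4] obtained calmness for Lebesgue almost every $u$. Burke [3, §3] allowed a general set $C$ and concluded calmness on a dense set. The gap between these statements suggests a question. If $u$ is drawn at random, which distributions guarantee calmness whatever $f$ and $g$ may be? In particular, must such a distribution have a density? We answer the second question for every closed convex $C$.

Throughout, $C$ is a nonempty closed convex subset of $\mathbb R^m$, $m\geq 2$, with tangent cone $T(z)$ and normal cone $N(z)$ at $z$. The closed Euclidean unit ball is $\mathbb B$. By *data* we mean a function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ with compact sublevel sets and a continuous map $g:\mathbb R^n\to\mathbb R^m$, where $n$ is arbitrary. The compactness assumption ensures that the value function

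$$V(u):=\inf\{f(x):g(x)\in C+u\}$$

is lower semicontinuous.

DEFINITION 1.1. For a lower semicontinuous $W:\mathbb R^m\to\mathbb R\cup\{+\infty\}$, let $\mathcal E(W)$ be the Borel set of points $u$ such that $W(u)<+\infty$ and

$$\liminf_{w\to u}\frac{W(w)-W(u)}{|w-u|}=-\infty .$$

Thus $\mathcal E(V)$ is the set of feasible parameters at which calmness fails. A finite Borel measure $\mu$ on $\mathbb R^m$ is *admissible* for $C$ if $\mu(\mathcal E(V))=0$ for all data.

*Remark.* Admissibility is equivalent to the following property. For every lower semicontinuous $f$ and continuous $g$, and for $\mu$-almost every $u$, each local solution of $\mathcal P_u$ with finite value is a local minimizer of $f+\alpha\operatorname{dist}(g(\cdot)\,|\,C+u)$ for some $\alpha$. To derive this property, restrict $f$ to each closed ball with rational center and radius, and apply [3, Prop. 2.1]. Conversely, if $u\in\mathcal E(V)$, then solutions of suitable nearby problems cluster at a solution of $\mathcal P_u$ at which no such penalty is exact.

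DEFINITION 1.2. A point $v\in C$ is a *vertex* if $N(v)$ has nonempty interior.

Our main result is as follows.

THEOREM 1.1. (a) *If $C$ has empty interior, then only the zero measure is admissible.*

(b) *If $C$ has nonempty interior, then every finite absolutely continuous measure is admissible. There are no other admissible measures if and only if*

$$\text{for each }\omega\in\mathbb R^m\setminus\{0\}\text{ there is a vertex }v\text{ with }\omega\in N(v)\cup(-N(v)). \tag{1.1}$$

*Proof.* (a) Let $\mu\ne0$ and $z_0\in C$, and let $\omega$ be a unit vector orthogonal to $C-z_0$. Choose $\theta$ so that $\theta+\mathbb Q$ contains no atom of the image of $\mu$ under $\langle\omega,\cdot\rangle$. Put $\vartheta(t)=-q^{-1/2}$ if $t-\theta$ is rational with least denominator $q$, and $\vartheta(t)=0$ otherwise. This function is lower semicontinuous. Every $t$ is within $1/q$ of a point where $\vartheta\le -q^{-1/2}$, so $\mathcal E(\vartheta)$ contains the complement of $\theta+\mathbb Q$.

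Take a closed ball $B$ with $\mu(\operatorname{int}B)>0$. Let $g$ be the identity, and let $f(y)=\vartheta(\langle\omega,y-z_0\rangle)$ on $B+z_0$ and $f=+\infty$ elsewhere. Then $V(u)=\vartheta(\langle\omega,u\rangle)$ on $B$, so $\mu(\mathcal E(V))>0$.

(b) Combine Propositions 2.2, 3.2, and 5.2 below. □

*Remarks.* (1) Every polytope satisfies (1.1). Euclidean balls and orthants do not. Hence a singular distribution can guarantee calmness for the constraint $\|g(x)-u\|_2\le1$, but none can do so for $\|g(x)-u\|_1\le1$ or $\|g(x)-u\|_\infty\le1$.

(2) The dividing line is not polyhedrality. If a disc is cut along a chord that misses the center, then the smaller piece satisfies (1.1) and the larger piece does not.

For cones, the first assertion of (b) follows from the almost everywhere differentiability of cone-monotone functions [2], [4], and its extension to convex sets is a routine localization. Our contribution is the criterion (1.1). Its closest relative is the converse of Rademacher's theorem, due to Alberti and Marchese [1] and De Philippis and Rindler [6]: a measure for which every Lipschitz function is almost everywhere differentiable is absolutely continuous. That statement does not apply here, because Lipschitz functions are calm everywhere. We do use the structure theorem of [6].

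In the other direction, Shmerkin and Suomala [10] constructed planar null sets that cannot be covered by neighborhoods of convex graphs with small total width. We borrow their method of combining a random construction with Hoeffding's inequality and a finite net. The new difficulty is that the sublevel sets of $V$ are arbitrary compact unions of translates of $-C$, while (1.1) may fail in only one direction.

In §2 we localize the problem. In §3 we prove that (1.1) is sufficient, and we describe the compactly supported admissible measures for every polyhedron with a vertex and nonempty interior. Necessity is proved in §§4 and 5. The letter $c$ denotes positive constants that may change from line to line.

## 2. Calmness holds almost everywhere

From now on $C$ has nonempty interior. Given data, set $h(y):=\inf\{f(x):g(x)=y\}$. Then $h$ has compact sublevel sets and $V(u)=\min_{z\in C}h(u+z)$.

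Let $u\in\mathcal E(V)$. Choose $w_i\to u$ with $(V(u)-V(w_i))/|w_i-u|\to\infty$, and $z_i\in C$ with $h(w_i+z_i)=V(w_i)$. Along a subsequence $z_i\to z\in C$, and lower semicontinuity gives $h(u+z)=V(u)$. We call such a $z$ a *witness* for $u$.

Fix $z_0\in C$ and a nonzero $e\in\operatorname{int}T(z_0)$. Since $z_0+te\in\operatorname{int}C$ for some $t>0$, every sufficiently small $\delta>0$ satisfies

$$z+te'\in C\quad\text{if } z\in C,\ \ |z-z_0|\le3\delta,\ \ |e'-e|\le\delta,\ \ 0\le t\le\delta. \tag{2.1}$$

For $y_0\in\mathbb Q^m$ define

$$U:=\{w:|w-y_0+z_0|<2\delta\},\qquad W(w):=\inf\{h(y):y\in (y_0+\delta\mathbb B)\cap(C+w)\}. \tag{2.2}$$

Suppose that $u\in\mathcal E(V)$ has a witness $z$ with $|z-z_0|<\delta$, and choose $y_0$ with $|u+z-y_0|<\delta$. Then $W(w_i)=V(w_i)$ for large $i$, and so

$$u\in U\cap\mathcal E(W),\qquad W(u)=h(u+z). \tag{2.3}$$

Countably many of the balls $\{|z-z_0|<\delta\}$ cover $C$. To prove that a measure is admissible, it therefore suffices to show that the corresponding sets $U\cap\mathcal E(W)$ are null.

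LEMMA 2.1. *For each $u\in U\cap\mathcal E(W)$ there are positive numbers $t_i\to0$ and $M_i\to\infty$ such that*

$$W\le W(u)-M_it_i\quad\text{on the ball } u-t_ie+\tfrac12\delta t_i\mathbb B. \tag{2.4}$$

*If $\gamma:\mathbb R\to\mathbb R^m$ and $t\mapsto\gamma(t)-te$ is $\delta/2$-Lipschitz, then $\gamma(t)\notin U\cap\mathcal E(W)$ for almost every $t$.*

*Proof.* If $w\in U$ and $y\in y_0+\delta\mathbb B$, then $|y-w-z_0|\le3\delta$. Hence (2.1) gives

$$W(w-te')\le W(w)\qquad(w\in U,\ |e'-e|\le\delta,\ 0\le t\le\delta).$$

Take $w_i\to u$ with $(W(u)-W(w_i))/|w_i-u|\to\infty$. Applying this inequality at $w_i$ with $t_i=2|w_i-u|/\delta$ yields (2.4).

The same inequality shows that $W\circ\gamma$ is nondecreasing on each component of $\gamma^{-1}(U)$. When $\gamma(t)\in U\cap\mathcal E(W)$, this function is finite at $t$ and, by (2.4), has an infinite upper left derivative there. Such $t$ form a null set by Lebesgue's theorem. □

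Taking lines parallel to $e$ and applying Fubini's theorem gives the following.

PROPOSITION 2.2. *Every finite absolutely continuous measure is admissible.*

We shall twice use another test for calmness. It applies to bounded functions, which is enough because $\mathcal E(W)\subset\bigcup_{k\in\mathbb N}\mathcal E(\min\{W,k\})$.

LEMMA 2.3. *Let $\Psi$ be bounded and lower semicontinuous, with Pasch–Hausdorff envelopes $\Psi_\alpha(u):=\min_w\{\Psi(w)+\alpha|w-u|\}$. Let $\nu$ be a finite Borel measure. If there is a constant $c$ such that, for all large $\alpha$,*

$$\liminf_{r\downarrow0}\frac1r\int\Big(\Psi_\alpha(u)-\min_{u+r\mathbb B}\Psi_\alpha\Big)\,d\nu(u)\le c,$$

*then $\nu(\mathcal E(\Psi))=0$.*

*Proof.* If $u\in\mathcal E(\Psi)$, then the minimum defining $\Psi_\alpha(u)$ is attained at some $w\ne u$. Moving from $u$ toward $w$ shows that the integrand is at least $\alpha r$ for small $r$. Fatou's lemma gives $\alpha\,\nu(\mathcal E(\Psi))\le c$. Let $\alpha\to\infty$. □

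## 3. Vertices force absolute continuity

Let $K$ be a closed convex cone. A *flow for $\mu$ in $K$* is a compactly supported, $K$-valued vector measure $J$ such that

- the distributional divergence of $J$ is a finite measure;
- $\mu\ll|J|$;
- $dJ/d|J|\in\operatorname{int}K$ at $\mu$-almost every point.

PROPOSITION 3.1. *Let $\mu$ be a probability measure with compact support. If $\mu$ is admissible, then it has a flow in $T(v)$ for each vertex $v$. The converse holds if $C$ is a polyhedron with at least one vertex.*

*Proof.* ($\Longrightarrow$) Let $K=T(v)$ and $K^+=-N(v)$. Fix $e\in\operatorname{int}K$, $a\in\operatorname{int}K^+$, and a closed ball $B$ whose interior contains the support of $\mu$. Consider the convex set

$$S:=\{\varphi\in C^1(B):|\varphi|\le1,\ \nabla\varphi\in K^+\text{ on }B\}.$$

Write $q_\varphi=\langle\nabla\varphi,e\rangle$, so that $q_\varphi\geq0$ for $\varphi\in S$. We claim that for each $k\in\mathbb N$ there is an $M_k>0$ with

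$$\mu\{q_\varphi>M_k\}\le1/k\qquad(\varphi\in S). \tag{3.1}$$

If not, choose $\varphi_j\in S$ with $\mu\{q_{\varphi_j}>4^j\}>1/k$, and put $\Phi=\sum_j2^{-j}\varphi_j$. Let $g$ be the identity, and let $f(y)=\Phi(y-v)$ on $B+v$ and $f=+\infty$ elsewhere. Since $C-v\subset K$ and $\Phi$ is nondecreasing along $K$, we have $V=\Phi$ on $B$. For $u\in\operatorname{int}B$ and every $j$,

$$\liminf_{t\downarrow0}\frac{V(u)-V(u-te)}t\ge2^{-j}q_{\varphi_j}(u).$$

Hence $\mathcal E(V)$ contains $\operatorname{int}B\cap\limsup_j\{q_{\varphi_j}>4^j\}$. This set has measure at least $1/k$, contrary to admissibility.

Next we make a standard change of density (cf. Yan [11]). The set

$$Z_k=\Big\{\zeta\in L^2(\mu):0\le\zeta\le1,\ \int\zeta\,d\mu\ge1-1/k\Big\}$$

is convex and weakly compact. By (3.1), $\min_{\zeta\in Z_k}\int\zeta q_\varphi\,d\mu\le M_k$ for each $\varphi\in S$. The minimax theorem [7] provides a single $\zeta_k\in Z_k$ that gives this bound for all $\varphi\in S$. The measure $\nu=\sum_k2^{-k}(1+M_k)^{-1}\zeta_k\mu$ is equivalent to $\mu$, and

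$$\int q_\varphi\,d\nu\le\|\varphi\|_\infty\quad\text{whenever }\nabla\varphi\in K^+\text{ on }B. \tag{3.2}$$

For a continuous $\Xi:B\to\mathbb R^m$, put

$$\kappa(\Xi)=\min\{t\ge0:\Xi+ta\in K^+\text{ on }B\}.$$

This functional is sublinear, and $\kappa(\Xi)\le c\|\Xi\|_\infty$. Given any $\varphi\in C^1(B)$, apply (3.2) to $\varphi+\kappa(\nabla\varphi)\langle a,\cdot\rangle$. Since $\langle a,e\rangle\ge0$, we obtain

$$\int q_\varphi\,d\nu\le\|\varphi\|_\infty+c\,\kappa(\nabla\varphi).$$

By the Hahn–Banach theorem, $(\varphi,\nabla\varphi)\mapsto\int q_\varphi\,d\nu$ extends to a linear functional on all continuous pairs $(\varphi,\Xi)$, dominated by $\|\varphi\|_\infty+c\,\kappa(\Xi)$. By the Riesz theorem, the extension has the form $\int\varphi\,d\sigma-\int\langle\Xi,dR\rangle$.

Testing with $\varphi=0$ and $K^+$-valued $\Xi$ shows that $R$ is $K$-valued. The measure $J=e\nu+R$ satisfies $\int\langle\nabla\varphi,dJ\rangle=\int\varphi\,d\sigma$, so its divergence is $-\sigma$. At $\nu$-almost every point, its density with respect to $\nu+|R|$ is a positive multiple of $e$ plus an element of $K$. That density lies in $\operatorname{int}K$, and it is nonzero because $K\ne\mathbb R^m$. Thus $J$ is a flow for $\mu$.

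($\Longleftarrow$) Given $z_0\in C$, take a vertex $v$ of the smallest face containing $z_0$. Then $K:=T(v)\subset T(z_0)$. For small $\delta$, replacing $C$ by $z_0+T(z_0)$ in (2.2) does not change $W$ on $U$, and it makes $W$ nondecreasing along $K$ on all of $\mathbb R^m$. Make this replacement, put $\Psi=\min\{W,k\}$, and choose $e$ with $e+\mathbb B\subset K$.

Let $J$ be a flow in $K$, and let $\theta$ be, at each point, the largest number in $[0,1]$ with $dJ/d|J|-\theta e\in K$. Then $\mu\ll\nu:=\theta|J|$. Every bounded smooth $\varphi$ that is nondecreasing along $K$ satisfies

$$\int\langle\nabla\varphi,e\rangle\,d\nu\le\int\langle\nabla\varphi,dJ\rangle\le c\|\varphi\|_\infty .$$

Apply this to mollifications of $r^{-1}\int_0^r\Psi_\alpha(\cdot-se)\,ds$. Since $\Psi_\alpha$ is Lipschitz, we may pass to the limit and obtain

$$\frac1r\int\big(\Psi_\alpha(u)-\Psi_\alpha(u-re)\big)\,d\nu\le c\|\Psi\|_\infty .$$

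Also $\Psi_\alpha(u-re)\le\min_{u+r\mathbb B}\Psi_\alpha$. Lemma 2.3 now gives $\mu(U\cap\mathcal E(W))=0$. □

In Clarke's case $C=\mathbb R^m_-$, a single flow is therefore necessary and sufficient. For example, length measure on a segment parallel to $(1,\dots,1)$ is admissible.

PROPOSITION 3.2. *If* (1.1) *holds, then every admissible measure is absolutely continuous.*

*Proof.* We use the following result [6, Cor. 1.12]. Let $J_1,\dots,J_m$ be compactly supported $\mathbb R^m$-valued measures whose divergences are measures. If $\mu\ll|J_i|$ for each $i$, and the vectors $dJ_i/d|J_i|$ span $\mathbb R^m$ at $\mu$-almost every point, then $\mu$ is absolutely continuous.

Suppose the proposition is false. Restricting and normalizing, we obtain a singular admissible probability measure $\mu$ with compact support. There are only countably many vertices, since their normal cones have disjoint interiors. Let $\tau_v=dJ_v/d|J_v|$, where $J_v$ is a flow for $\mu$ in $T(v)$.

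For $\mu$-almost every $u$ we have $\tau_v(u)\in\operatorname{int}T(v)$ for all $v$. An interior vector of $T(v)$ is orthogonal to no nonzero element of $\pm N(v)$. By (1.1), the vectors $\tau_v(u)$ therefore span $\mathbb R^m$. Some fixed $m$ of them do so on a set of positive measure. The restriction of $\mu$ to that set is absolutely continuous, a contradiction. □

## 4. Convex functions without vertices

Let $d=m-1$, and let $B_\rho$ be the closed ball of radius $\rho$ about the origin of $\mathbb R^d$. A *vertex* of a convex function $\psi:\mathbb R^d\to\mathbb R$ is a point at which $\partial\psi$ has nonempty interior. Such points correspond to the vertices of the epigraph.

A face of $C$ that has no vertices may still be approached by vertices. The first lemma removes them.

LEMMA 4.1. *Let $\psi\ge0$ be convex and $L$-Lipschitz, with $Z:=\{\psi=0\}\ne\emptyset$. There is a convex $L$-Lipschitz function $\widehat\psi\ge\psi$, vanishing on $Z$, each of whose vertices is a vertex of $\psi$ lying in $Z$.*

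*Proof.* The conjugate satisfies $\psi^*(0)=0$, so $t^{-1}\psi^*(tp)$ is nondecreasing in $t>0$. Define

$$\chi(p):=\int_0^1t^{-1}\psi^*(tp)\,dt\quad(|p|\le L),\qquad\chi(p):=+\infty\quad(|p|>L).$$

Then $\chi$ is convex, and $\langle p,z\rangle\le\chi(p)\le\psi^*(p)$ for $z\in Z$. It is lower semicontinuous by Fatou's lemma. Hence $\widehat\psi:=\chi^*$ is $L$-Lipschitz, dominates $\psi$, and vanishes on $Z$.

Suppose $\partial\widehat\psi(z)$ contains an open ball $O$. Then $\chi$ is affine on $O$ with gradient $z$. It follows that $\psi^*$ is finite, hence continuous, on the connected open set $O'=\bigcup_{0<t<1}tO$. For $p,q\in O$, the continuous nonnegative function

$$t\mapsto t^{-1}\big[\psi^*(tp)+\psi^*(tq)-2\psi^*(t(p+q)/2)\big]$$

has integral zero over $(0,1)$, so it vanishes. Thus $\psi^*$ is affine on each $tO$, and therefore on $O'$.

Let $z'$ be its gradient there. Then $O'\subset\partial\psi(z')$, so $z'$ is a vertex of $\psi$. Taking closures gives $0\in\partial\psi(z')$, so $z'\in Z$. Consequently $\psi^*(p)=\langle p,z'\rangle$ on $O'$ and $\chi(p)=\langle p,z'\rangle$ on $O$. Hence $z=z'$. □

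Given $\psi$ and $\rho>0$, let $\mathcal G_k$, for $k=1,2$, be the class of functions

$$\varphi(x)=\min_{(a,b)\in A}\{b+\psi(x-a)\},$$

where $A$ ranges over the nonempty compact subsets of $B_\rho\times[-k,k]$.

A uniformly bounded class of $L$-Lipschitz functions on $B_\rho$ can be covered by $\exp(ct^{-d})$ uniform balls of radius $t<1$ [8]. In the absence of vertices, $\mathcal G_2$ needs fewer balls.

LEMMA 4.2. *Let $\psi$ be convex and $L$-Lipschitz, with no vertex in $B_{2\rho}$. Then, as $t\downarrow0$, the class $\mathcal G_2$ can be covered by $\exp(o(t^{-d}))$ balls of radius $t$ in $L^2(B_\rho)$.*

*Proof.* Put

$$D_z(p):=\psi(z+p)+\psi(z-p)-2\psi(z),\qquad M_t(z):=\{p\in B_1:D_z(p)\le t\}.$$

The function $D_z$ is convex and vanishes at $0$. The convex sets $M_t(z)$ are analogues of Macbeath regions. We first show that

$$t^{-d}\inf_{z\in B_{2\rho}}\operatorname{vol}M_t(z)\to\infty\qquad(t\downarrow0). \tag{4.1}$$

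Fix $R>1$. For $z\in B_{2\rho}$, the set $\partial\psi(z)$ lies in an affine hyperplane. If $\ell$ is a unit normal to it, then $\psi'(z;\ell)+\psi'(z;-\ell)=0$, so $D_z(\tau\ell)<\tau/R$ for some $\tau\in(0,1)$. This inequality persists for nearby $z$ by continuity, and for smaller $\tau$ by convexity.

By compactness, for all small $t$ and all $z\in B_{2\rho}$, the set $M_t(z)$ contains a vector of length $Rt$. It also contains $B_{t/(2L)}$. Its volume is therefore at least $cRt^d$, with $c$ independent of $R$. This proves (4.1).

Points $x_1,\dots,x_k$ are *$t$-shattered* by a class of functions if there are levels $s_1,\dots,s_k$ with the following property. For every set of indices, some member of the class is at most $s_i$ at $x_i$ for those indices, and at least $s_i+t$ at $x_i$ for the others. Let $v(t)$ be the supremum of the sizes of subsets of $B_\rho$ that are $t$-shattered by $\mathcal G_2$. We claim that $v(t)=o(t^{-d})$.

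Given a shattered set, choose $\varphi_i\in\mathcal G_2$ with $\varphi_i(x_i)\le s_i$ and $\varphi_i(x_l)\ge s_l+t$ for $l\ne i$. Let $(a_i,b_i)$ attain the minimum defining $\varphi_i(x_i)$, and put $z_i=x_i-a_i\in B_{2\rho}$. For $l\neq i$ and $w=x_l-x_i$,

$$\psi(z_i+w)-\psi(z_i)\ge\varphi_i(x_l)-\varphi_i(x_i)\ge s_l-s_i+t .$$

Interchanging $i$ and $l$ and adding gives

$$\psi(z_i+w)+\psi(z_l-w)-\psi(z_i)-\psi(z_l)\ge2t. \tag{4.2}$$

We deduce that the sets $x_i-\frac12z_i+\frac12M_t(z_i)$ are pairwise disjoint. Indeed, if two of them meet, then $w=\frac12(z_l-z_i+p_i-p_l)$ for some $p_i\in M_t(z_i)$ and $p_l\in M_t(z_l)$. Hence

$$z_i+w=\tfrac12(z_i+p_i)+\tfrac12(z_l-p_l),\qquad z_l-w=\tfrac12(z_i-p_i)+\tfrac12(z_l+p_l).$$

By convexity, the left side of (4.2) is at most $\frac12D_{z_i}(p_i)+\frac12D_{z_l}(p_l)\le t$, a contradiction. These disjoint sets lie in $B_{2\rho+1}$, so (4.1) proves the claim.

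We now use a theorem of Mendelson and Vershynin [9, Thm. 1]. For $0<\varepsilon<1$, a class of functions bounded by $1$ on a probability space can be covered by $(2/\varepsilon)^{c_1k}$ balls of radius $\varepsilon$ in $L^2$. Here $k$ is the largest size of a $c_2\varepsilon$-shattered set, and $c_1,c_2>0$ are absolute constants.

Normalize Lebesgue measure on $B_\rho$ and fix $R>1$. For $Rt<1$, cover $\mathcal G_2$ by $\exp(c(Rt)^{-d})$ uniform balls of radius $Rt$. Within each ball, subtract the center, divide by $Rt$, and apply the theorem with $\varepsilon=1/R$. This covers $\mathcal G_2$ by $L^2$ balls of radius $t$, and the logarithm of their number is at most

$$cR^{-d}t^{-d}+c_1v(c_2t)\log(2R).$$

Multiply by $t^d$, let $t\downarrow0$, and then let $R\to\infty$. □

## 5. A singular admissible measure

Identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subset\mathbb R^m$. A *chart* consists of a pair $(\psi,\rho)$ as in Lemma 4.2 and an affine map

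$$\Theta(x,s)=w_0-x-se\qquad(x\in\mathbb R^d,\ s\in\mathbb R),$$

where the last coordinate of $e$ is $\pm1$. Each chart has its own classes $\mathcal G_1$ and $\mathcal G_2$. Note that $\Theta$ preserves volume.

LEMMA 5.1. *Given countably many charts, there are a Radon measure $\mu$ on $\mathbb R^m$, a compact set $P\subset[0,1]^d$, and numbers $r_j\downarrow0$ with the following properties.*

(i) *The restriction $\overline\mu$ of $\mu$ to $P\times[0,1]$ is nonzero and singular.*

(ii) *There are $c,r_0>0$ such that $0<\mu(u+2r\mathbb B)\le c\,\mu(u+r\mathbb B)$ for all $u$ and $0<r<r_0$.*

(iii) *The measure $\overline\mu$ is the image of Lebesgue measure on $P\times[0,1]$ under a Borel map $(x,t)\mapsto(x,G(x,t))$. For each $\varepsilon>0$, the set $P$ has a finite Borel partition such that every $G(\cdot,t)$ is $\varepsilon$-Lipschitz on each piece.*

(iv) *For each chart there is a constant $c$ such that, for all large $j$ and all $\varphi\in\mathcal G_1$,*

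$$\mu\{\Theta(x,s):|x|\le\rho/2,\ |s-\varphi(x)|\le r_j\}\le c\,r_j .$$

*Proof.* We construct positive Lipschitz densities $p_j$ on $\mathbb R^m$, starting with $p_0=1$ and changing them only in the cube $I=[0,1]^m$.

Set $\eta_0=1$. At step $j$ we choose a small $\lambda_j>0$ such that $\eta_{j-1}/\lambda_j$ is an integer, and we put

$$\eta_j=4^{-j}\lambda_j,\qquad\varepsilon_j=2^{-j}/(4d),\qquad\Delta_j=m\lambda_j .$$

The *$j$-cells* are the cubes of the grid $(\lambda_j\mathbb Z)^d$. The *$j$-boxes* are the boxes of the grid $(\lambda_j\mathbb Z)^d\times\eta_j\mathbb Z$, and they have diameter at most $\Delta_j$. Let $\Gamma_j$ be the union of the boundaries of the $j$-cells, and define

$$\beta_j(x)=\min\Big\{1,\frac{\operatorname{dist}(x\,|\,\Gamma_j)}{\varepsilon_j\lambda_j}\Big\},\qquad b_j(x,s)=\tfrac12\beta_j(x)\sin(2\pi s/\eta_j).$$

On each $j$-box $Q\subset I$ put

$$p_j=p_{j-1}+\xi_Qc_Qb_j,\qquad c_Q=\min_Qp_{j-1},\qquad\xi_Q\in\{-1,1\}.$$

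Since $b_j$ vanishes on the boundaries of the boxes, $p_j$ is Lipschitz. Moreover, $\frac12p_{j-1}\le p_j\le\frac32p_{j-1}$.

*Choice of scales and signs.* We impose two requirements. The first is that

$$p_{j-1}\text{ varies by a factor of at most }1+2^{-9}\text{ on each ball of radius }6\Delta_j. \tag{5.1}$$

This holds for all small $\lambda_j$. The second is that, for each of the first $j$ charts,

$$|X(\varphi)|\le2^{-j}\quad(\varphi\in\mathcal G_2),\qquad X(\varphi):=\int_{B_\rho}(p_j-p_{j-1})(\Theta(x,\varphi(x)))\,dx. \tag{5.2}$$

To achieve (5.2), choose the signs independently and uniformly at random. In this argument constants may depend on $j$, on the earlier steps, and on the first $j$ charts, but not on $\lambda=\lambda_j$ or the signs.

Write $X(\varphi)=\sum_Q\xi_Qa_Q(\varphi)$, where $a_Q(\varphi)$ is the contribution of $c_Qb_j$ on $Q$. We have $\sum_Q|a_Q(\varphi)|\le c$. The set of $x$ with $\Theta(x,\varphi(x))\in Q$ has diameter at most $c\lambda$, so $|a_Q(\varphi)|\le c\lambda^d$. Thus $\sum_Qa_Q(\varphi)^2\le c\lambda^d$, and Hoeffding's inequality gives

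$$\Pr\{|X(\varphi)|>2^{-j-1}\}\le2\exp(-c\lambda^{-d}).$$

The function $p_j-p_{j-1}$ is $(c/\lambda)$-Lipschitz, so

$$|X(\varphi)-X(\varphi')|\le(c/\lambda)\|\varphi-\varphi'\|_{L^2(B_\rho)}.$$

It therefore suffices to have $|X|\le2^{-j-1}$ on a net whose radius is a small constant multiple of $\lambda$. By Lemma 4.2 there is such a net with $\exp(o(\lambda^{-d}))$ elements. For small $\lambda$, a union bound shows that some choice of signs satisfies (5.2).

*The limit measure.* For $x\in[0,1]^d$ and $s\in[0,1]$, let $H_j(x,s)=\int_0^sp_j(x,s')\,ds'$. Then $H_j=H_{j-1}$ when $s\in\eta_j\mathbb Z$, and $|H_j-H_{j-1}|\le(3/2)^j\eta_j$. Hence $H_j$ converges uniformly to a continuous $H$. Each $H(x,\cdot)$ is a distribution function on $[0,1]$, and

$$H(x,s)=H_{j-1}(x,s)\qquad(s\in\eta_j\mathbb Z). \tag{5.3}$$

Let $\mu$ be $dx\,H(x,ds)$ on $I$ and Lebesgue measure elsewhere. Let $\mu_j$ have density $p_j$. The boundaries of all boxes are $\mu$-null, and by (5.3) the measures $\mu$ and $\mu_j$ agree on the $(j+1)$-boxes. Therefore, for compact sets $S$,

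$$\mu(S)\le\mu_j(S+\Delta_{j+1}\mathbb B),\qquad\mu_j(S)\le\mu(S+\Delta_{j+1}\mathbb B). \tag{5.4}$$

Finally, set $P=\{x\in[0,1]^d:\beta_j(x)=1\text{ for all }j\}$ and $r_j=\Delta_{j+1}$.

(i) We have $\overline\mu(I)=\operatorname{vol}P\ge1-\sum_j2d\varepsilon_j=\frac12$. On a $j$-box $Q\subset I$, the mean of $b_j$ is zero and the mean of $b_j^2$ is at least $1/16$. Using (5.1) and the inequality $\sqrt{1+t}\le1+t/2-t^2/16$ for $|t|\le\frac12$, we find

$$\sqrt{p_j}\le\sqrt{c_Q}\,\big(1+2^{-9}+\xi_Qb_j/2-b_j^2/16\big)\quad\text{on }Q .$$

Hence $\int_I\sqrt{p_j}\le(1-2^{-9})\int_I\sqrt{p_{j-1}}$, and these integrals tend to zero. Let $p$ be the density of the absolutely continuous part of $\mu$. Summing over the $j$-boxes in $I$, and using the Cauchy–Schwarz inequality and (5.1), we get

$$\int_I\sqrt p\le\sum_Q\sqrt{\mu(Q)\operatorname{vol}Q}\le2\int_I\sqrt{p_{j-1}}\to0 .$$

Thus $\mu$ is singular on $I$.

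(ii) Suppose $2\Delta_{j+1}\le r<2\Delta_j$. By (5.4),

$$\mu(u+2r\mathbb B)\le\mu_j(u+3r\mathbb B),\qquad\mu(u+r\mathbb B)\ge\mu_j(u+\tfrac r2\mathbb B)>0.$$

By (5.1), $p_j$ varies by a factor of at most $4$ on $u+3r\mathbb B$. So (ii) holds with $c=4\cdot6^m$.

(iii) The quantile function $G(x,t)=\min\{s\in[0,1]:H(x,s)\ge t\}$ gives the required representation. Let $x\ne x'$ be points of $P$, and let $j$ be the first index for which they lie in different $j$-cells. Then $|x-x'|\ge\varepsilon_j\lambda_j$ and $p_{j-1}(x,\cdot)=p_{j-1}(x',\cdot)$. By (5.3), $H(x,\cdot)$ and $H(x',\cdot)$ agree on $\eta_j\mathbb Z$. Hence

$$|G(x,t)-G(x',t)|\le\eta_j\le4d\,2^{-j}|x-x'| .$$

Now partition $P$ by the $k$-cells, with $k$ large.

(iv) By (5.2), for a fixed chart the integrals $\int_{B_\rho}p_j(\Theta(x,\varphi(x)))\,dx$ are bounded uniformly in $j$ and $\varphi\in\mathcal G_2$. The members of $\mathcal G_1$ have a common Lipschitz constant. So for large $j$, the $r_j$-neighborhood of the set in (iv) lies in

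$$\{\Theta(x,\varphi(x)+\tau):x\in B_\rho,\ |\tau|\le cr_j\}.$$

Since $\varphi+\tau\in\mathcal G_2$ for $|\tau|\le1$, Fubini's theorem and (5.4) give (iv). □

PROPOSITION 5.2. *If* (1.1) *fails, then there is a nonzero singular admissible measure with compact support.*

*Proof.* After a rotation, (1.1) fails for $\omega=(0,\dots,0,1)$. Let $F^\pm$ be the set, possibly empty, of minimizers of $\pm\langle\omega,\cdot\rangle$ on $C$. Neither set contains a vertex. Put $F^0=C\setminus(F^+\cup F^-)$. We first choose $e$ and $\delta$ at each $z_0\in C$, independently of the data.

If $z_0\in F^0$, then neither $\omega$ nor $-\omega$ is in $N(z_0)$, so $\mathbb R^d$ meets $\operatorname{int}T(z_0)$. Take a nonzero $e$ in this intersection, and take $\delta$ as in (2.1).

If $z_0\in F^\pm$, take $e\in\operatorname{int}T(z_0)$ with $\langle\omega,e\rangle=\pm1$. Near the origin, $C-z_0$ coincides with $\{x+se:s\ge\psi(x)\}$, where $\psi$ is convex and nonnegative and $\psi(0)=0$. We may assume that $\psi$ is nonnegative and Lipschitz on all of $\mathbb R^d$, by replacing it with the supremum of its supporting affine functions at points near $0$.

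For small $\rho$, no zero of $\psi$ in $B_{2\rho}$ is a vertex of $\psi$, because $F^\pm$ contains no vertex of $C$. So the function $\widehat\psi$ of Lemma 4.1 has no vertex in $B_{2\rho}$. Choose $\delta$ so small that

- (2.1) holds;
- the description of $C-z_0$ is valid on $3\delta\mathbb B$;
- $|x+se|\le3\delta$ implies $|x|\le\rho/2$ and $|s|\le1$.

For each $y_0\in\mathbb Q^m$, the pair $(\widehat\psi,\rho)$ and the map $\Theta(x,s)=y_0-z_0-x-se$ form a chart.

Cover each of $F^0$, $F^+$, and $F^-$ by countably many balls $\{|z-z_0|<\delta\}$ centered at its own points. Apply Lemma 5.1 to the resulting countable family of charts. We show that $\overline\mu$ is admissible. Fix any data, and consider the points of $\mathcal E(V)$ according to the location of their witnesses.

*Witnesses in $F^0$.* By (2.3), it suffices to show that $\overline\mu(U\cap\mathcal E(W))=0$ when $z_0\in F^0$. Use (iii) with $\varepsilon=\delta/(2|e|)$. Fix $t$ and a piece of the partition, and extend $G(\cdot,t)$ from that piece to an $\varepsilon$-Lipschitz function $G_t$ on $\mathbb R^d$.

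Lemma 2.1 applies to every curve $\tau\mapsto(x+\tau e,G_t(x+\tau e))$. By Fubini's theorem, $(x,G(x,t))\notin U\cap\mathcal E(W)$ for almost every $x$ in the piece. Integrating in $t$ and summing over the pieces gives the assertion.

*Witnesses in $F^\pm$.* Fix one of the chosen points $z_0\in F^\pm$ and a rational $y_0$. Put

$$D=\{x+se:s\ge\widehat\psi(x)\},\qquad\widehat W(w)=\inf\{h(y):y\in(y_0+\delta\mathbb B)\cap(z_0+D+w)\}.$$

Since $\widehat\psi\ge\psi$, we have $\widehat W\ge W$ on $U$. Let $E=\{w\in U:\widehat W(w)=W(w)\}$.

If the witness $z$ in (2.3) lies in the same face as $z_0$, then $z-z_0$ is a zero of $\psi$, and hence of $\widehat\psi$. Thus $\widehat W(u)\le h(u+z)=W(u)$, and $u\in E$. It therefore suffices to prove that $\mu(E\cap\mathcal E(W))=0$.

By the Besicovitch differentiation theorem, $\mu$-almost every $u\in E\cap\mathcal E(W)$ is a $\mu$-density point of $E$. By (ii), the ball in (2.4) carries at least a fixed fraction of the measure of $u+(|e|+\delta)t_i\mathbb B$. It therefore meets $E$ for large $i$, and (2.4) shows that $u\in\mathcal E(\widehat W)$. So it remains to prove that $\mu(U\cap\mathcal E(\Psi))=0$ for $\Psi=\min\{\widehat W,k\}$, $k\in\mathbb N$.

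For $t<k$, the sublevel set $S_t=\{\Psi_\alpha\le t\}$ equals $A_t-z_0-D$, where

$$A_t=\{y-p:y\in y_0+\delta\mathbb B,\ p\in\mathbb R^m,\ h(y)+\alpha|p|\le t\}.$$

Since $h$ is bounded below, for large $\alpha$ all these compact sets lie in $y_0+2\delta\mathbb B$. Write their points as $y_0-a-be$, so that $(a,b)\in B_\rho\times[-1,1]$. Then $\Theta(x,s)\in S_t$ exactly when $s\ge b+\widehat\psi(x-a)$ for one of these pairs. Hence $S_t$ is either empty or of the form

$$S_t=\{\Theta(x,s):s\ge\varphi_t(x)\},\qquad\varphi_t\in\mathcal G_1 .$$

Points $\Theta(x,s)$ of $U$ have $|x|\le\rho/2$. Points of $(S_t+r\mathbb B)\setminus S_t$ satisfy $|s-\varphi_t(x)|\le c_0r$, where $c_0$ depends only on the chart. Taking $r=r_j/c_0$ with $j$ large, we obtain from (iv) that

$$\int_U\Big(\Psi_\alpha(u)-\min_{u+r\mathbb B}\Psi_\alpha\Big)d\mu=\int_{\inf\Psi}^k\mu\big(U\cap((S_t+r\mathbb B)\setminus S_t)\big)\,dt\le cr,$$

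where $c$ is independent of $\alpha$ and $j$. Lemma 2.3, applied to the restriction of $\mu$ to $U$, completes the proof. □

Theorem 1.1 decides, for every closed convex $C$, whether a singular distribution can guarantee calmness. A full description of the admissible measures is obtained when $C$ has empty interior, satisfies (1.1), or is a polyhedron with a vertex (in the last case by applying Proposition 3.1 to restrictions to balls). For the remaining sets, including the Euclidean ball, we have shown that singular admissible measures exist but have not characterized them.
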